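# A Sharp Worst-Case Size–Performance Law for Submodular Policies in Large Open Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well a trained policy of a given size can allocate tasks in a large open multi-agent system. A pool of $n$ agents with $m\le n$ actions each shares one monotone submodular utility, and any team of at most $k$ agents may be active. After unrestricted training, a policy stores $n^\sigma$ bits and acts without evaluating the utility. For $n\ge25k^4$ and $2\le\sigma\le k$, we prove that the largest fraction of the optimum that can be guaranteed for all utilities and teams is $\Theta(\sqrt{\sigma/k}+1/m)$. If $n$ is superpolynomial in $k$, $1\ll\sigma\ll k$, and $m\gg\sqrt{k/\sigma}$, this fraction is $(1+o(1))\sqrt{2\sigma/k}$. The impossibility result covers every architecture, including centralized neural policies. The matching policy is a table in which each agent sees fewer than $\sigma$ teammates. In the same regime, the same factor is optimal for online learning over $n^\sigma$ steps with bounded marginal gains and worst-case arrivals and departures. A KL-mirror method attains it, up to a vanishing loss per step, with no variation term. The main tool is a gluing theorem, by which one time-invariant utility imitates arbitrary utilities on many nearly disjoint teams.

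## I. Introduction

Robot fleets and sensor networks rarely operate with the team on which they were trained. Units fail, recharge, or are reassigned, so a policy for an open multi-agent system (OMAS) must serve exponentially many team compositions. Contributions typically overlap, and the team utility is modeled as a monotone submodular function. If this function can be evaluated freely at run time, then greedy selection obtains $1/2$ of the optimum for the current team [4], and the continuous greedy method obtains $1-1/\mathrm e$ [5]. The purpose of policy learning is to move this work to the training phase.

Liu et al. [1], [2] develop such a framework through the partition multilinear extension (PME). Their method SubMAPL [1] trains tabular policies by Kullback–Leibler (KL) mirror ascent on marginal gains. It earns half of the stagewise optima, minus a term that involves a KL tracking variation. The bounds in [3], [6] also contain variation terms, and they give no guarantee when the optimal allocation changes substantially at each step. The simulations in [1] nevertheless deploy frozen tables under changing participation, with each agent observing at most two neighbors. Both [1] and [3] propose neural policies as a next step, and zero-shot transfer across teams is studied in [7]. This raises a basic question: *how much of the optimum can any trained policy secure for every team, and can a richer architecture secure more than a local table?*

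Earlier limits on coordination concern what agents observe. The guarantee of distributed greedy selection is roughly the reciprocal of the independence number of the information graph [8]. Fujii [9] shows that $k$ players who see only their own correlated types can secure a fraction $\Theta(1/\sqrt k)$ of the optimal submodular welfare, and that equilibria achieve the same order. A similar square root appears in simultaneous matching protocols [10]. These impossibility results do not apply to a policy that sees the whole team. Concerning representation, Balcan and Harvey [11] construct matroids in which each of many nearly disjoint sets independently has high or low rank. Hence the *values* of a submodular function cannot be stored compactly. A policy, however, needs only good actions.

#### Contribution

Our three contributions answer the question above for the class of all monotone submodular utilities.

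1. We prove a gluing theorem (Theorem 1). It extends the expansion-and-truncation construction of [11] from one bit per set to an entire submodular function per team. For a pool of at least $25k^4$ agents, any $T$ stage utilities with marginal gains at most $B$ are restrictions of one time-invariant utility to suitable teams, up to an error $O(mB(1+\log_nT))$. Thus, arrivals and departures alone can imitate an arbitrary time-varying environment.

2. We determine the best worst-case ratio for policies with $n^\sigma$ bits that may try $r$ of the $m\le n$ actions of each agent at run time (Theorem 4). It is $\Theta(\sqrt{\sigma/k}+r/m)$ for $n\ge25k^4$ and $2\le\sigma\le k$. It is $(1+o(1))\sqrt{2\sigma/k}$ when $n$ is superpolynomial in $k$, $1\ll\sigma\ll k$, and $r/m$ is negligible. In that regime an explicit local table is asymptotically optimal among all architectures of its size. As a by-product, the $\Theta(1/\sqrt k)$ gap of [9] is sharpened to $(1+o(1))\sqrt{2/k}$.

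3. We give a KL-mirror method whose guarantee has no variation term, provided that each agent's observation determines the utility of a group containing it (Theorem 2). For time-invariant utilities in the asymptotic regime above, its factor is optimal among all online learners over $n^\sigma$ steps (Corollary 2). Unmodified SubMAPL updates are within a factor $3+o(1)$ of it.

#### Organization

Section II states the model. Section III proves the gluing theorem. Section IV constructs the policies, and Section V establishes their guarantees and their optimality. Section VI concludes.

#### Notation

We write $[n]=\{1,\dots,n\}$ and $[x]_+=\max\{x,0\}$, and $\mathrm e$ is Euler's number. The marginal gain $F(e\mid S)=F(S\cup\{e\})-F(S)$ is zero for $e\in S$. Table I lists the main symbols.

**Table I. Main notation.**

| Symbol | Meaning |
|---|---|
| $n,\ k,\ m$ | Pool size, largest team size, actions per agent |
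| $\Omega_N$ | Agent-action pairs $N\times[m]$ of a set $N$ of agents |
| $S_i$ | Actions of agent $i$ that appear in a set $S$ of pairs |
| $F^\star(N)$ | Largest utility of a joint action of team $N$ |
| $L=n^\sigma$ | Bits stored after training |
| $r$ | Actions per agent that may be tried at run time |
| $\alpha(L,r)$ | Best worst-case approximation ratio |
| $d,\ \ell$ | Bounds on the size and number of cells in a team |

## II. System Setup and Problem Formulation

### A. Teams and Utilities

The pool is $[n]$, and each agent has the action set $[m]$, where $m\ge2$. A *team* is a nonempty set $N\subseteq[n]$ with $|N|\le k$, where $k\le n$. A *joint action* of $N$ is a subset of $\Omega_N$ with exactly one pair per agent. For a set $A$ of pairs, $A^{-i}$ is $A$ without the pairs of agent $i$.

**Definition 1 (Utility).** A *utility* is a set function $F$ with $F(\emptyset)=0$ and $F(e\mid S)\ge F(e\mid S')\ge0$ for all $e$ and all $S\subseteq S'$.

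At time $t\in[T]$, a team $N_t$ executes a joint action $A_t$ and earns $F_t(A_t)$, where $F_t$ is a utility on $\Omega_{N_t}$. As in [1], $F_t$ may depend on a controlled state, which we omit from the notation. We call $(N_1,\dots,N_T)$ the *schedule*. The utility is *time-invariant* if every $F_t$ is the restriction of one utility $F$ on $\Omega_{[n]}$. All our impossibility results hold already in this special case.

### B. Policies of Bounded Size and Problem Statement

**Definition 2 (Architecture and Learner).** Let $L\ge0$ and $r\in[m]$ be integers. An *$(L,r)$-architecture* is a randomized procedure, fixed independently of $F$, that receives a parameter $\theta\in\{0,1\}^L$ and a team $N$. It may adaptively evaluate $F$ on subsets of $\Omega_N$, and it then outputs a joint action of $N$. In every run, at most $r$ actions of each agent appear in the evaluated sets and the output together.

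An *$(L,r)$-learner* receives $\theta$ once and acts under the same rule at each time step. In addition, it knows the schedule, has unlimited memory, and is shown the entire function $F_t$ after choosing $A_t$.

The parameter $\theta$ is the result of training and may depend on $F$ in any way. Neither computation nor communication is restricted. A neural network that reads the whole team and whose weights occupy $L$ bits is an $(L,1)$-architecture. SubMAPL started from uniform policies is a $(0,1)$-learner.

**Problem 1 (Size–Performance Trade-Off).** For given $n,k,m$, determine

$$\alpha(L,r)=\sup_{(L,r)\text{-architectures}}\ \inf_F\ \max_\theta\ \min_N\ \frac{\mathbb E[F(A)]}{F^\star(N)}.$$

Here $F$ ranges over utilities on $\Omega_{[n]}$, $A$ is the output on $(\theta,N)$, and $0/0=1$.

### C. Partition Multilinear Extension

Fix a utility $F$ on $\Omega_N$, and let $x\ge0$ satisfy $\sum_ax_{(i,a)}\le1$ for all $i\in N$. Draw a set $A$ by letting each agent $i$ independently contribute $(i,a)$ with probability $x_{(i,a)}$, and nothing with the remaining probability. The PME is $\tilde f(x)=\mathbb E[F(A)]$. The face $\mathcal F_N$, on which all these sums equal one, consists of the factorized categorical policies.

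By [1, Lemma 2 and Proposition 1],

$$\partial_{(i,a)}\tilde f(x)=\mathbb E\big[F((i,a)\mid A^{-i})\big],\tag{1}$$

and $\nabla\tilde f$ is nonnegative and componentwise nonincreasing in $x$. Hence $p\mapsto\tilde f(px)$ is concave and nondecreasing on $[0,1]$, and it vanishes at $0$.

Every set $E\subseteq\Omega_N$, feasible or not, satisfies $F(E)\le F(A)+\sum_{(i,a)\in E}F((i,a)\mid A^{-i})$. Taking expectations gives

$$F(E)\le\tilde f(x)+\sum_{e\in E}\partial_e\tilde f(x).\tag{2}$$

## III. Gluing Team Utilities

Submodularity couples the utilities of teams that share agents, so experience with some teams might be expected to constrain the others. This section shows that the coupling can be very weak, even when each agent belongs to a large number of teams.

### A. Sparse Schedules

For a schedule of teams with exactly $k$ agents and a set $J\subseteq[T]$, define

$$U(J)=\bigcup_{t\in J}N_t,\qquad\operatorname{ov}(J)=k|J|-|U(J)|.$$

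**Definition 3 (Sparse Schedule).** Let $D\ge1$ be real and $\tau\ge1$ an integer. The schedule is *$(D,\tau)$-sparse* if $\operatorname{ov}(J)\le D(|J|-1)$ whenever $1\le|J|\le2\tau$.

The following lemma is an instance of the deletion method for sparse hypergraphs [12].

**Lemma 1 (Long Sparse Schedules).** *A $(D,\tau)$-sparse schedule of length $T$ exists if*

$$4T\le Q:=\left(\frac{D\lfloor n/k\rfloor}{2\mathrm ek\tau}\right)^{D}.\tag{3}$$

*For $\tau=k$, condition (3) holds whenever $4T\le(n/(11k^3))^D$.*

*Proof.* The last claim follows from $D\ge1$, $\lfloor n/k\rfloor\ge n/(2k)$, and $4\mathrm e<11$. If $D\ge k$, every schedule is sparse, so assume $D<k$.

Take $k$ disjoint blocks of $\lfloor n/k\rfloor$ agents. Draw $2T$ independent teams, each containing one uniformly random agent from every block. Put $p=2\tau/\lfloor n/k\rfloor$. Since $Q>1$, we have $\mathrm ekp<D$, and in particular $p<1$.

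Fix $j\in\{2,\dots,2\tau\}$ of the teams and reveal their agents one at a time. Their overlap is the number of draws that repeat an earlier agent. Only the last $(j-1)k$ draws can do so, each with conditional probability at most $p$. The overlap is therefore dominated by a binomial variable $X$ with mean $\mu=(j-1)kp$. The Chernoff bound $\Pr(X\ge x)\le(\mathrm e\mu/x)^x$, applied with $x=D(j-1)>\mu$, shows that these teams violate sparsity with probability at most $Q^{1-j}$.

The expected number of violating index sets is thus at most

$$\sum_{j\ge2}\frac{(2T)^j}{j!}Q^{1-j}\le2T\sum_{j\ge2}\frac{2^{1-j}}{j!}<T.$$

Fix an outcome with fewer than $T$ violating sets, delete one team from each, and keep $T$ of the remaining teams. ∎

### B. The Gluing Theorem

**Theorem 1 (Gluing).** *Let $(N_1,\dots,N_T)$ be $(D,\tau)$-sparse. Let $h$ be a utility on $[m]$, and put $u=h([m])$ and $H(S)=\sum_ih(S_i)$. For each $t$, let $G_t$ be any utility on $\Omega_{N_t}$ such that*

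$$G_t((i,a)\mid S)\le h(a\mid S_i),\qquad G_t(\Omega_{\{i\}})\le v\tag{4}$$

*for all $i\in N_t$, $a\in[m]$, and $S\subseteq\Omega_{N_t}$. Put $b=(u+2v)D+kv/\tau$. Then there is a single utility $F\le H$ on $\Omega_{[n]}$ such that*

$$F(S)=\min\{H(S),\ b+G_t(S)\}\qquad\text{for all }t\in[T],\ S\subseteq\Omega_{N_t}.\tag{5}$$

*Proof.* Extend $G_t$ to $\Omega_{[n]}$ by ignoring pairs outside $\Omega_{N_t}$, and put $\lambda=u+2v$. For $S\subseteq\Omega_{[n]}$ and $J\subseteq[T]$, define

$$\Phi(S,J)=b|J|-\lambda\operatorname{ov}(J)+H\big(S\setminus\Omega_{U(J)}\big)+\sum_{t\in J}G_t\big(S\cup\Omega_{U(J\setminus\{t\})}\big),$$

and let

$$F(S)=\min\Big\{b+kv,\ \min_{|J|\le\tau}\Phi(S,J)\Big\}.$$

Sparsity gives

$$b|J|-\lambda\operatorname{ov}(J)\ge b+(|J|-1)kv/\tau,\qquad1\le|J|\le2\tau.\tag{6}$$

*1) The function $\Phi$ is jointly submodular in $(S,J)$.* It suffices to show that all second differences are nonpositive. Adding a pair $(i,a)\notin S$ changes $\Phi$ by

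$$\begin{cases}h(a\mid S_i),&\text{if no team indexed by }J\text{ contains }i,\\[2pt] G_t\big((i,a)\mid S\cup\Omega_{U(J\setminus\{t\})}\big),&\text{if }N_t\text{ is the only such team},\\[2pt] 0,&\text{if at least two such teams exist.}\end{cases}$$

This quantity is nonnegative, and within each case it is nonincreasing in $S$ and $J$. Enlarging $J$ can only move to a later case, which by (4) does not increase it. This covers all second differences that involve an agent-action pair.

Now take distinct $t,t'\notin J$ and put $X=(N_t\cap N_{t'})\setminus U(J)$. The terms of $\Phi$ contribute to the second difference in $t,t'$ as follows.

- The term $b|J|-\lambda\operatorname{ov}(J)=(b-\lambda k)|J|+\lambda|U(J)|$ contributes $-\lambda|X|$.
- The term involving $H$ contributes $\sum_{i\in X}h(S_i)\le u|X|$.
- Each summand with index in $J$ contributes at most $0$, by monotonicity and submodularity.
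- The summand with index $t$ contributes $G_t(S\cup\Omega_{U(J)}\cup\Omega_{N_{t'}})-G_t(S\cup\Omega_{U(J)})\le G_t(\Omega_X)\le v|X|$. The same bound holds for $t'$.

The total is at most $(u+2v-\lambda)|X|=0$.

*2) The function $F$ is a utility.* It is a minimum of nondecreasing functions of $S$, so it is nondecreasing. Since $\Phi(S,\emptyset)=H(S)$, inequality (6) gives $0\le F\le H$, and hence $F(\emptyset)=0$.

It remains to prove $F(S)+F(S')\ge F(S\cup S')+F(S\cap S')$. If $F(S)=b+kv$, this follows from $F(S\cup S')\le b+kv$ and $F(S\cap S')\le F(S')$. The case $F(S')=b+kv$ is symmetric. Otherwise, let $J$ and $J'$ attain the two minima. By Step 1,

$$F(S)+F(S')\ge\Phi(S\cup S',J\cup J')+\Phi(S\cap S',J\cap J').$$

The last term is at least $F(S\cap S')$. If $|J\cup J'|\le\tau$, the preceding term is at least $F(S\cup S')$ by definition. If $\tau<|J\cup J'|\le2\tau$, it is at least $b+kv\ge F(S\cup S')$ by (6).

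*3) The restrictions satisfy (5).* Let $S\subseteq\Omega_{N_t}$. The choices $J=\emptyset$ and $J=\{t\}$ give the values $H(S)$ and $b+G_t(S)$, and the latter is at most $b+kv$ by (4). Consider any $J$ with $|J|\le\tau$. If $t\in J$, then (6) gives $\Phi(S,J)\ge b+G_t(S)$. If $t\notin J$, then sparsity gives

$$\operatorname{ov}(J)+|N_t\cap U(J)|=\operatorname{ov}(J\cup\{t\})\le D|J|.$$

Since $u\le\lambda$ and $b\ge\lambda D$, it follows that

$$\Phi(S,J)\ge b|J|-\lambda\operatorname{ov}(J)+H(S)-u|N_t\cap U(J)|\ge H(S).$$

This proves (5). ∎

The right-hand side of (5) does not involve $G_{t'}$ for any $t'\ne t$. If the functions $G_t$ are drawn independently, complete knowledge of the utilities of all other teams in the schedule therefore reveals nothing about $G_t$.

**Corollary 1 (Openness Imitates Time Variation).** *Let $n>11k^3$ and $D=\max\{1,\ln(4T)/\ln(n/(11k^3))\}$. There is a schedule of $T$ teams of size $k$ with the following property. For all utilities $G_t$ on $\Omega_{N_t}$ with marginal gains at most $B$, some utility $F$ on $\Omega_{[n]}$ with marginal gains at most $B$ satisfies*

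$$G_t(S)\le F(S)\le G_t(S)+4mBD\qquad\text{for all }t\in[T],\ S\subseteq\Omega_{N_t}.$$

*Proof.* Apply Lemma 1 and Theorem 1 with $\tau=k$, $h(S)=B|S|$, and $u=v=mB$. Then $G_t\le H$ and $b=mB(3D+1)\le4mBD$. Moreover, $F(e\mid S)\le F(\{e\})\le H(\{e\})=B$. ∎

Stage optima can be as large as $kB$, so this error is of lower order when $mD=o(k)$.

## IV. Submodular Policy Learning With Local Tables

We now construct the policies. Throughout this section, a team is partitioned in an arbitrary way into at most $\ell$ nonempty *cells*. We fix $z\in(0,1]$ and put

$$R=\big\lceil\sqrt{2\ell}\,\big\rceil,\qquad\beta(\ell,z)=\frac1{1+(R/2+z^{-2})(1+2z)}.$$

The choice $z=R^{-1/3}$ gives

$$\beta_\ell:=\frac1{1+\frac R2(1+2R^{-1/3})^2}=\big(1-O(\ell^{-1/6})\big)\sqrt{\frac2\ell}.\tag{7}$$

Since $2\le R\le\sqrt{2\ell}+1$, we also have $\beta_\ell\ge1/(10\sqrt\ell)$ for all $\ell\ge1$.

### A. Greedy-List Policies

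A cell does not know which of its contributions the rest of the team will make redundant. It therefore prepares several complementary actions and randomizes among them. Local greedy lists are known as summaries in distributed submodular maximization [13], [14]. Here the lists are never merged, and each agent samples directly from its own list.

**Definition 4 (Greedy-List Policy).** Each cell $C$ makes $R$ passes through its agents in increasing order. In pass $j$, agent $i$ picks the pair $e_{i,j}\in\Omega_{\{i\}}$ with the largest marginal gain with respect to *all* earlier picks of $C$. Ties go to the smallest action, and repetitions are allowed. Put

$$w_j=R-j+z^{-2},\qquad W=\sum_{j=1}^Rw_j.$$

Under the *greedy-list policy* $y\in\mathcal F_N$, each agent $i$ independently draws $j$ with probability $w_j/W$ and plays $e_{i,j}$.

The distribution of an agent depends only on its cell $C$ and on the restriction of $F$ to $\Omega_C$. Define

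$$\psi(x)=\nabla\tilde f(x)+z^2\,\nabla\tilde f(zx).$$

The use of gradients at scaled points comes from non-oblivious local search and its continuous versions [15], [6].

**Lemma 2 (First-Order Bound With a Local Comparator).** *Put $c=\beta(\ell,z)W/R$. Then $0<c<1$, and every utility $F$ on $\Omega_N$ and every $x\in\mathcal F_N$ satisfy*

$$\beta(\ell,z)F^\star(N)-\tilde f(x)\le c\,\langle\psi(x),y-x\rangle.\tag{8}$$

*In particular, $\tilde f(y)\ge\beta(\ell,z)F^\star(N)$.*

*Proof.* Let $E_C^j$ be the set of picks of cell $C$ in the first $j$ passes, and put $E^j=\bigcup_CE_C^j$. Let $\delta_{i,j}$ be the marginal gain of $e_{i,j}$ when it was picked. By the greedy rule and submodularity, $F(e\mid E^j)\le\delta_{i,j}$ for every $e\in\Omega_{\{i\}}$. Adding an optimal joint action to $E^j$ therefore gives

$$F^\star(N)\le F(E^j)+\sum_{i\in N}\delta_{i,j}.$$

Sum this inequality over $j\in[R]$. The gains within each cell telescope, so

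$$RF^\star(N)\le\sum_{j=1}^RF(E^j)+\sum_CF(E_C^R).$$

Put $\phi(p)=\tilde f(px)$ and $\gamma_j(p)=\sum_{i\in N}\partial_{e_{i,j}}\tilde f(px)\ge0$. Apply (2) at $x$ to each $E^j$, and at $zx$ to each $E_C^R$. This yields

$$RF^\star(N)\le R\phi(1)+\ell\phi(z)+\sum_{j=1}^R\big[(R+1-j)\gamma_j(1)+\gamma_j(z)\big].$$

We have $w_j\ge R+1-j$ and $z^2w_j\ge1$. Hence the last sum is at most

$$\sum_{j=1}^Rw_j\big[\gamma_j(1)+z^2\gamma_j(z)\big]=W\langle\psi(x),y\rangle.$$

Moreover, $\langle\psi(x),x\rangle=\phi'(1)+z^2\phi'(z)$. Both $\ell$ and $W$ are at most $\bar W:=R(R/2+z^{-2})$. Therefore,

$$RF^\star(N)\le R\phi(1)+\bar W\big[\phi(z)+\phi'(1)+z^2\phi'(z)\big]+W\langle\psi(x),y-x\rangle.\tag{9}$$

Since $\phi$ is concave and nondecreasing with $\phi(0)=0$,

$$\phi(z)\le\phi(1)-(1-z)\phi'(1),\qquad\phi'(1)\le\phi(1),\qquad z\phi'(z)\le\phi(1).$$

The bracket in (9) is thus at most $(1+2z)\phi(1)$. Finally, $R+\bar W(1+2z)=R/\beta(\ell,z)$. Dividing (9) by this number proves (8), and $W\le\bar W$ gives $c<1$. Taking $x=y$ proves the last claim. ∎

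The first-order bound in [1, Lemma 4] is used with the current optimum as comparator, and that optimum moves whenever the team changes. The comparator in (8) is a fixed table indexed by cells.

### B. Marginal-Gain Feedback and KL-Mirror Update

Computing greedy lists requires evaluations on sets that contain several actions of one agent. The following method competes with these lists using feasible sets only. It is SubMAPL [1] with one additional feedback term.

> **Algorithm 1: KL-mirror learning with thinned feedback**
>
> **Input:** step size $\eta>0$ and $z\in(0,1]$. Set all logits $\vartheta^i(o,a)$ to zero. Inactive agents keep their tables.
>
> For $t=1,\dots,T$:
>
> 1. Each $i\in N_t$ observes $o_{i,t}$ and independently draws an action $a$ with probability proportional to $\exp\vartheta^i(o_{i,t},a)$. The team executes the resulting joint action $A_t$.
> 2. Form $Y_t$ by keeping each pair of $A_t$ independently with probability $z$.
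> 3. For all $(i,a)\in\Omega_{N_t}$, compute $\widehat g_{i,a,t}=F_t((i,a)\mid A_t^{-i})+z^2F_t((i,a)\mid Y_t^{-i})$ and add $\eta\,\widehat g_{i,a,t}$ to $\vartheta^i(o_{i,t},a)$.

For $z=1$, this is the SubMAPL update with step size $2\eta$.

## V. Performance Analysis

We first analyze Algorithm 1, then bound the performance of every learner, and finally show that the two bounds meet.

### A. A Guarantee Without a Variation Term

**Assumption 1 (Bounded Gains and Cell Observations).**

(i) All marginal gains of all $F_t$ are at most $B$.

(ii) Each $N_t$ is partitioned into at most $\ell$ cells. Through a fixed map, which need not be known, the pair $(i,o_{i,t})$ determines the cell $C$ of agent $i$ and the restriction of $F_t$ to $\Omega_C$.

(iii) There are at most $K$ agent-observation pairs, which we call *rows*.

Suppose that the utility is time-invariant and that each team is cut into at most $\ell=\lceil k/d\rceil$ cells of at most $d$ agents. Then (ii) holds if every agent observes the members of its cell. Condition (iii) holds with $K=n^d$, because a row $(i,C)$ is encoded by a $d$-tuple that starts with $i$, lists the rest of $C$, and is padded with copies of $i$.

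**Theorem 2 (Variation-Free Bound).** *Let Assumption 1 hold. The team, cells, observations, and utility at time $t$ may depend arbitrarily on the past, provided that they are fixed before $A_t$ is drawn. With $\eta=\sqrt{2K\ln m/(B^2kT)}$, Algorithm 1 satisfies*

$$\mathbb E\sum_{t=1}^TF_t(A_t)\ \ge\ \beta(\ell,z)\,\mathbb E\sum_{t=1}^TF_t^\star(N_t)-B\sqrt{2KkT\ln m}.$$

*Proof.* Let $x_t\in\mathcal F_{N_t}$ be the policy used at time $t$, and let $y_t$ be the greedy-list policy for $F_t$ and the current cells. Condition on everything that precedes the draw of $A_t$. Then $A_t$ and $Y_t$ have the PME sampling distributions of $x_t$ and $zx_t$, respectively. By (1), the conditional mean of $\widehat g_t$ is $\psi(x_t)$, computed for $F_t$. Lemma 2 gives

$$\mathbb E\sum_t\big[\beta(\ell,z)F_t^\star(N_t)-F_t(A_t)\big]\le c\;\mathbb E\sum_t\langle\widehat g_t,y_t-x_t\rangle.$$

Split the last sum by rows. By Assumption 1(ii), the block of $y_t$ that belongs to a row is the same distribution at every visit to that row. Each row runs exponential weights from the uniform distribution, with gains in $[0,2B]$. For any sequence of $\nu$ such gain vectors, the regret against a fixed distribution is at most $(\ln m)/\eta+\eta(2B)^2\nu/8$ [16, Theorem 2.2]. There are at most $kT$ visits in total. Hence, on every sample path,

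$$\sum_t\langle\widehat g_t,y_t-x_t\rangle\le\frac{K\ln m}\eta+\frac{\eta B^2kT}2=B\sqrt{2KkT\ln m}.$$

Since $0<c<1$, the claim follows. ∎

With $z=R^{-1/3}$, the factor is $\beta_\ell$ from (7). With $z=1$, it is $1/(4+3R/2)$, which is asymptotically one third of $\beta_\ell$.

### B. A Limit for All Architectures and Learners

**Theorem 3 (Impossibility).** *Let $D$, $\tau$, and $T$ satisfy (3). There is a schedule of $T$ teams with the following property. For every $(L,r)$-learner, there is a time-invariant utility $F$, with marginal gains at most $1$ and $F^\star(N_t)=k$ for all $t$, such that every $\theta\in\{0,1\}^L$ yields*

$$\frac1{kT}\sum_{t=1}^T\mathbb E[F(A_t)]\le\sqrt{\frac{2D}k}+\frac{3D}k+\frac1\tau+\frac rm+\sqrt{\frac LT}.\tag{10}$$

*Proof.* Take the schedule from Lemma 1 and put $\rho=\lceil\sqrt{2k/D}\,\rceil$.

*1) Construction.* For $S\subseteq[m]$ and $a\in[m]$, define

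$$h(S)=\sum_{j=0}^{|S|-1}\Big[1-\frac j\rho\Big]_+,\qquad q_a(S)=\min\Big\{1,\ \mathbf 1\{a\in S\}+\frac{|S|}\rho\Big\}.$$

Both functions are utilities, and $u=h([m])\le(\rho+1)/2$. For $a'\notin S$,

$$q_a(a'\mid S)\le1-q_a(S)\le[1-|S|/\rho]_+=h(a'\mid S).$$

Draw *hidden actions* $\xi_{t,i}\in[m]$ uniformly and independently for all $t\in[T]$ and $i\in N_t$. The utilities $G_t(S)=\sum_{i\in N_t}q_{\xi_{t,i}}(S_i)$ satisfy (4) with $v=1$. Let $F$ be the utility given by Theorem 1. Since $F\le H$, its marginal gains are at most $1$.

Every joint action $A$ of $N_t$ has $H(A)=k$, and the joint action formed by the hidden actions has $G_t$-value $k$. Thus (5) gives $F^\star(N_t)=k$. Let $M_t$ be the number of agents that play their hidden action at time $t$. By (5),

$$F(A_t)\le b+\frac k\rho+M_t\le\frac{(\rho+5)D}2+\frac k\tau+\frac k\rho+M_t\le\sqrt{2kD}+3D+\frac k\tau+M_t.\tag{11}$$

*2) Information available to the learner.* For each $\xi$, let $\theta=\theta(\xi)$ maximize the left-hand side of (10). Write $\xi_t=(\xi_{t,i})_{i\in N_t}$ and $Z_t=(\theta,\xi_1,\dots,\xi_{t-1})$. By (5), everything the learner has seen before time $t$ is determined by $Z_t$ and its random seed. The seed is independent of $(\xi,\theta)$. Independence of the $\xi_t$ and the chain rule for mutual information give

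$$\sum_tI(\xi_t;Z_t)=\sum_tI(\xi_t;\theta\mid\xi_1,\dots,\xi_{t-1})=I(\xi;\theta)\le L\ln2.$$

Let $\varepsilon_t$ be the total variation distance between the law of $(\xi_t,Z_t)$ and the product of its marginals. Pinsker's inequality gives $\varepsilon_t^2\le I(\xi_t;Z_t)/2$. By the Cauchy–Schwarz inequality, $\sum_t\varepsilon_t\le\sqrt{LT}$.

*3) Search at run time.* Suppose first that $(\xi_t,Z_t)$ has the product law. Fix an agent $i\in N_t$, the value of $Z_t$, the seed, and all coordinates of $\xi_t$ other than $\xi_{t,i}$. Consider a reference run of step $t$ in which $q_{\xi_{t,i}}(S)$ is replaced by $\min\{1,|S|/\rho\}$. The modified $G_t$ still satisfies (4), so this run is a valid run of the learner on a glued utility.

The reference run uses a set of at most $r$ actions of agent $i$, and this set does not depend on $\xi_{t,i}$. If $\xi_{t,i}$ lies outside it, the true run receives the same answers, returns the same output, and misses $\xi_{t,i}$. Hence agent $i$ plays its hidden action with probability at most $r/m$, and $\mathbb E[M_t]\le kr/m$ under the product law.

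Since $0\le M_t\le k$, the true law gives $\mathbb E[M_t]\le k(r/m+\varepsilon_t)$. Substituting this into (11) and summing over $t$ proves (10) on average over $\xi$, with the best parameter $\theta(\xi)$. Some realization of $\xi$ therefore satisfies (10) for every $\theta$. ∎

### C. The Size and Horizon Laws

**Theorem 4 (Size–Performance Law).** *Let $n>11k^3$, $d\in[k]$, $\ell=\lceil k/d\rceil$, and $L\ge L_d:=n^d\lceil\sqrt{2\ell}\,\rceil\lceil\log_2m\rceil$. Put $D=\ln(4k^2L)/\ln(n/(11k^3))$. Then*

$$\max\Big\{\beta_\ell,\ \frac rm\Big\}\ \le\ \alpha(L,r)\ \le\ \sqrt{\frac{2D}k}+\frac{5D}k+\frac rm.\tag{12}$$

*Consequently, the following statements hold for $m\le n$ and $L=n^\sigma$.*

*(a) If $n\ge25k^4$ and $2\le\sigma\le k$, then, with absolute constants,*

$$\alpha(L,r)=\Theta\Big(\sqrt{\frac\sigma k}+\frac rm\Big).$$

*(b) Let $k\to\infty$ with $\ln n/\ln k\to\infty$, $\sigma=o(k)$, and $r/m=o(\sqrt{\sigma/k})$. Suppose that either $\sigma\to\infty$, or $L=L_d$ for a fixed $d$. Then*

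$$\alpha(L,r)=(1+o(1))\sqrt{\frac{2\sigma}k}.$$

*Proof.* For the bound $\beta_\ell$, store the greedy list of every row $(i,C)$ with $|C|\le d$. This takes at most $L_d$ bits. Given a team, sort its members, cut them into at most $\ell$ cells of at most $d$ agents, and play the greedy-list policy with $z=R^{-1/3}$. Lemma 2 applies, and no evaluation is made at run time.

For the bound $r/m$, let each agent draw a uniformly random set of $r$ actions, and output the best joint action among those drawn. Each pair of an optimal joint action $A^\star$ is available independently with probability $r/m$. By monotonicity and by concavity along rays, the expected utility is at least $\tilde f(\frac rm\mathbf 1_{A^\star})\ge\frac rmF^\star(N)$. For $r=1$, this policy makes no evaluation either.

For the upper bound, note that $D\ge1$ because $L\ge n$. By Lemma 1, condition (3) holds with $\tau=k$ and $T=k^2L$. An architecture is a special learner, and its ratio on the worst team is at most its average ratio on the schedule. Thus (10) proves (12), since $3D/k+2/k\le5D/k$.

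(a) The assumptions imply $11k^3\le n^{3/4}$, $4k^2\le n^{1/2}$, and $\lceil\sqrt{2k}\,\rceil\lceil\log_2m\rceil\le n$. The first two inequalities give $D\le4\sigma+2\le5\sigma$. The third shows that $d=\lfloor\sigma\rfloor-1$ satisfies $L_d\le L$. Since $d\ge\sigma/3$, we have $\ell\le6k/\sigma$. Now (12) yields

$$\max\Big\{\frac1{25}\sqrt{\frac\sigma k},\ \frac rm\Big\}\le\alpha(L,r)\le29\sqrt{\frac\sigma k}+\frac rm.$$

(b) Here $D=(1+o(1))\sigma$. If $\sigma\to\infty$, take $d=\lfloor\sigma\rfloor-1$ as in (a). If $L=L_d$, then $\sigma=d+o(1)$. In both cases $\ell=(1+o(1))k/\sigma\to\infty$, and the claim follows from (7) and (12). ∎

By (a), a constant worst-case ratio requires either $n^{\Omega(k)}$ stored bits or a run-time search through a constant fraction of each agent's actions. By (b), a view of the whole team does not improve even the leading constant over a local table of the same size. The same law governs online learning, with the horizon in place of the size.

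**Corollary 2 (Horizon–Performance Law).** *Let $T=n^\sigma$ and $k\to\infty$, with $\ln n/\ln k\to\infty$, $\sigma\to\infty$, $\sigma=o(k)$, $m\le n$, and $1/m=o(\sqrt{\sigma/k})$. Run Algorithm 1 with cells of at most $d=\lfloor\sigma\rfloor-1$ agents, $\ell=\lceil k/d\rceil$, and $z=R^{-1/3}$. For every schedule and every time-invariant utility with marginal gains at most $1$,*

$$\mathbb E\sum_tF(A_t)\ge(1-o(1))\sqrt{2\sigma/k}\,\sum_tF^\star(N_t)-o(T).$$

*Conversely, for every $(0,1)$-learner there is such an instance with $F^\star(N_t)=k$ for all $t$ and*

$$\mathbb E\sum_tF(A_t)\le(1+o(1))\sqrt{2\sigma/k}\,\sum_tF^\star(N_t).$$

*Proof.* Apply Theorem 2 with $K=n^d\le T/n$. Its additive term is at most $T\sqrt{2k\ln n/n}=o(T)$. For the converse, apply Theorem 3 with $L=0$, $r=1$, $\tau=k$, and $D=\ln(4T)/\ln(n/(11k^3))=(1+o(1))\sigma$. ∎

The sharp constant uses a large pool. The obstruction itself already appears when the pool exceeds the team by a constant factor.

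**Corollary 3 (Pools of Linear Size).** *For every $\epsilon\in(0,1)$ there are $c_1,c_2>0$ such that the following holds whenever $k\ge c_2$ and $n\ge c_2k$.*

*(a) If $L\le2^{c_1k}$, then $r/m\le\alpha(L,r)\le r/m+\epsilon$.*

*(b) If $T\le2^{c_1k}$, every $(0,1)$-learner earns at most $(1/m+\epsilon)kT$ in expectation on some time-invariant instance with marginal gains at most $1$ and $F^\star(N_t)=k$ for all $t$.*

*Proof.* Put $D=\epsilon^2k/50$, $\tau=\lceil4/\epsilon\rceil$, and $c_1=\epsilon^2/100$. For large $c_2$, we have $D\ge1$ and $Q\ge2^D$ in (3). The first three terms of (10) sum to less than $3\epsilon/4$. For (a), use a schedule of length $\lfloor2^D/4\rfloor$. Since $L\le2^{D/2}$, the last term of (10) is at most $\epsilon/4$ for large $c_2$. The lower bound $r/m$ in the proof of Theorem 4 uses no stored bits. For (b), use the given $T$, which satisfies (3) for large $c_2$, and take $L=0$. ∎

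Thus, without run-time search, no policy of subexponential size improves on uniformly random play by a constant in the worst case. For $m\ge3$, the dynamic $1/2$-approximation regret $\sum_t\mathbb E[\frac12F^\star(N_t)-F(A_t)]$ of every $(0,1)$-learner can be $\Omega(kT)$ over exponentially long horizons. Over such horizons, the variation term in [1] cannot be removed while the factor $1/2$ is kept, even if the utility never changes.

**Remark 1 (Strategy Representability Gap).** The gap of [9] is the ratio between the expected welfare of the best strategy profile, in which each of $k$ players sees only its own type, and the expected optimal welfare. For correlated types, [9] proves the order $1/\sqrt k$, with a lower bound of about $0.279/\sqrt k$. The worst-case gap is in fact $(1+o(1))\sqrt{2/k}$.

For the lower bound, regard each player-type pair as an agent and apply Lemma 2 with singleton cells. The lemma does not use equal sizes of the action sets, and averaging gives a deterministic profile.

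For the upper bound, regard the blocks in Lemma 1 as type spaces and use the uniform prior on the schedule. A strategy profile is a table with $L=n\lceil\log_2m\rceil$ bits. Theorem 3 applies with $m=\tau=k$, $n=k^k$, $r=1$, $T=k^2L$, and $D=\ln(4T)/\ln(n/(11k^3))=1+o(1)$.

**Remark 2 (Scope).** The impossibility results concern the full class of monotone submodular utilities, for which the stagewise guarantees of [1] are stated. They do not extend to every subclass. For example, coverage functions have accurate sketches of polynomial size [17], which a centralized policy could store and optimize. In addition, the hard schedule replaces most of the team at every step. This is immaterial for Problem 1, in which each team is evaluated separately. It does matter for the online impossibility results, which make no claim about slowly changing teams.

## VI. Conclusion

For large pools and arbitrary monotone submodular utilities, we determined the best worst-case performance of a policy of a given size in an OMAS. In the asymptotic regime of Theorem 4 and Corollary 2, either $n^\sigma$ stored bits or $n^\sigma$ steps of experience secure the fraction $(1+o(1))\sqrt{2\sigma/k}$ of the optimum, and no more. Local tables attain this fraction, and KL-mirror updates learn to attain it without a variation term. A better guarantee for neural policies must therefore use structure beyond submodularity, restrict participation, or rely on substantial search at run time. Open problems include the exact law for pools smaller than $k^4$ and the leading constant for bounded non-integer $\sigma$.
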